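\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}
\newcommand{\relu}{\operatorname{ReLU}}
\title{Balanced ReLU cuts by double counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Musin showed that a one-hidden-layer ReLU function of width at most $k$
strictly bisects $k$ even classes of distinct points. The same width
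suffices for $k$ measures with a common atomless projection, and the
cuts can be iterated to form a balanced tree. We give a self-contained
proof of the full theorem. Its main step moves one root of a polynomial
along the line and counts a finite set in two ways. It needs neither the
Borsuk--Ulam theorem, nor Tucker's lemma, nor a deformation of the data.
The same count proves Musin's theorem on strict bisection in a feature
space. We also observe that for $k\ge4$ the optimal width is $k-1$.
\end{abstract}

\section{Introduction}

\subsection{Balanced cuts and bisection on a line}

Consider a sample in $\R^d$ divided into $k$ classes.
Musin~\cite{Musin} proposed to classify such data with a binary tree
whose cuts halve all the classes at once, and to fit a small network in
each leaf. His existence theorem \cite[Theorem~2.4]{Musin} says that
$k$ rectified linear units are enough for each cut, and that all the
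cuts may depend on a single linear projection of the data. It is
Theorem~\ref{thm:main} below.

After projection one must divide a line at no more than $k$ points so
that alternate intervals contain half of every class. For measures this
is the theorem of Hobby and Rice~\cite{HR}. For finite sets it is the
necklace theorem for two thieves of Goldberg and West~\cite{GW}. The
difficulty of Musin's theorem lies in this step; indeed, his theorem
implies the necklace theorem (Section~\ref{sec:width}). We therefore
prove the step instead of quoting it.

\subsection{Earlier proofs}

The proof in~\cite{Musin} has two parts. For measures, the Borsuk--Ulam
theorem is applied to a sphere of polynomials. For a sample, the points
are lifted to the moment curve, the discrete ham-sandwich theorem is
applied, and interpolation removes the points from the cut. The short
proofs of the one-dimensional theorems by Pinkus~\cite{Pinkus} and by
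Alon and West~\cite{AW} also rest on the Borsuk--Ulam theorem. The
combinatorial proofs of Meunier~\cite{Meunier} and
P\'alv\"olgyi~\cite{Pal} rest on a cubical lemma of Ky Fan and on
Tucker's lemma, respectively.

The closest work is that of Hubard and Sober\'on~\cite{HS}, which builds
on~\cite{HK,Schnider}. They give an elementary proof of a much more
general bisection theorem, which includes the necklace and ham-sandwich
theorems, by showing that generic classes of odd size have an odd number
of bisectors. They count the bisectors of a well-separated configuration,
join it to the given one by a generic path, and check that the parity
survives every degeneration along the path. For necklaces, that check
involves a second process, in which cuts are moved one after another and
which must be shown to terminate.

\subsection{Method and scope of the paper}

We keep the points fixed and compare $k$ classes with $k-1$ classes.
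One double count shows that the two numbers of bisectors have the same
parity. This removes the reference configuration, the genericity
conditions, the deformation and the second process. The count is the
entire existence argument: the finite case of the theorem uses no
outside result, and the case of measures adds only a convergent
subsequence and bounded convergence.

Several ingredients are borrowed. The oddness statement, the exchange of
two points of one class, and the passage from odd samples to measures
all occur in~\cite{HS}. Induction on dimension modulo two is the pattern
of Fan's proof of his combinatorial lemma~\cite{Fan}, and for two classes
our count is a form of the odd intersection property of median levels
used by Lo, Matou\v sek and Steiger~\cite{LMS}. Setting aside one point
of an even class is a standard device~\cite[Section~3.1]{Mat}. The
piecewise linear function in Lemma~\ref{lem:zigzag} is Musin's. Our
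contribution is the direct count proving Lemma~\ref{lem:odd}, for which
we know no earlier source.

Sections~\ref{sec:cuts}--\ref{sec:main} contain the complete proof.
Section~\ref{sec:features} applies the count to general features, and
Section~\ref{sec:further} discusses the width and the cost of finding
a cut.

\section{Balanced partitions by counting}

\subsection{Cuts and their signs}\label{sec:cuts}

Put $\relu(t)=\max\{t,0\}$. A \emph{one-hidden-layer ReLU function of
width $m$} on $\R^d$ has the form
\[
 g(x)=c+\sum_{j=1}^m a_j\relu(w_j^{\mathsf T}x+b_j).
\]

\begin{definition}
A function $g$ \emph{bisects} a finite measure if each of $\{g>0\}$ and
$\{g<0\}$ carries half of its mass. It \emph{strictly bisects} a finite
set if it is positive at half of the points and negative at the others.
A binary tree of cuts, which routes points according to whether $g\le0$
or $g>0$, is \emph{balanced} if each cut bisects the part of every
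measure reaching its node. For a sample, the tree is \emph{strictly
balanced} if each cut strictly bisects the part of every class reaching
its node.
\end{definition}

For a finite set $R\subset\R$ write
\[
 p_R(t)=\prod_{r\in R}(t-r),\qquad p_\varnothing=1,
\]
and let $\sgn0=0$. One unit for each root reproduces the signs of $p_R$.

\begin{lemma}[Prescribed roots]\label{lem:zigzag}
If $|R|=m\ge1$, there is a one-hidden-layer ReLU function $q_R$ of
width $m$ with $\sgn q_R=\sgn p_R$ everywhere on $\R$.
\end{lemma}

\begin{proof}
The function $\dist(t,R)\sgn p_R(t)$ has the required signs. On the
closed interval where $r\in R$ is a nearest root it equals $\pm(t-r)$,
with a fixed sign. It is therefore continuous and piecewise affine, with
corners only at the $m-1$ midpoints of consecutive roots. Extend its
value at $\min R-1$ as a constant to the left of that point. This keeps
all signs and adds one corner. The resulting function equals
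$c+\sum_{j=1}^m a_j\relu(t-s_j)$, where $c$ is the constant, the $s_j$
are the corners, and $a_j$ is the jump of the slope at $s_j$.
\end{proof}

\subsection{Classes of odd size}\label{sec:odd}

Let $Y_1,\ldots,Y_k\subset\R$ be pairwise disjoint finite sets of odd
size, with union $Y$. The imbalance of a function $f$ is the vector
\[
 D(f)=(D_1(f),\ldots,D_k(f)),\qquad D_i(f)=\sum_{y\in Y_i}\sgn f(y).
\]
A \emph{$j$-transversal} is a set $R$ consisting of one point from each
of $Y_1,\ldots,Y_j$. It is \emph{fair} if $D_1(p_R)=\cdots=D_j(p_R)=0$.
Let $N_j$ be the number of fair $j$-transversals. For instance,
$Y_1=\{1,3,5\}$ and $Y_2=\{2,4,6\}$ have three fair $2$-transversals:
$\{1,4\}$, $\{2,5\}$ and $\{3,6\}$.

\begin{lemma}[Odd count]\label{lem:odd}
The number $N_k$ is odd. In particular, a fair $k$-transversal exists.
\end{lemma}

\begin{proof}
The empty set gives $N_0=1$, so by induction it suffices to prove that
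$N_k\equiv N_{k-1}\pmod2$ for $k\ge1$. Call a vector $v\in\mathbb Z^k$
\emph{good} if
\[
 v_1=\cdots=v_{k-1}=0,\qquad v_k>0.
\]
For a $(k-1)$-transversal $T$, put $F_s(t)=(t-s)p_T(t)$ and move $s$
from $-\infty$ to $+\infty$. The vector $D(F_s)$ can change only when
$s$ passes a point $y\in Y\setminus T$. Call $(T,y)$ a \emph{switch} if
exactly one of the vectors just before and just after this passage is
good. We count the switches in two ways.

\emph{First fix $T$.} The initial and final vectors are
\begin{equation}\label{eq:ends}
 D(p_T)\quad\text{and}\quad-D(p_T).
\end{equation}
Here $D_k(p_T)$ is a sum of an odd number of terms $\pm1$, so it is
nonzero. Thus exactly one of these vectors is good if $T$ is fair, and
neither is good otherwise. Hence $T$ occurs in an odd number of switches
precisely when it is fair. The total number of switches is congruent to
$N_{k-1}$.

\emph{Now fix $R=T\cup\{y\}$,} where $y\in Y_i\setminus T$. We have
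$F_y=p_R$, and only the sign at $y$ changes during the passage. The
vectors on its two sides are therefore, in some order,
\begin{equation}\label{eq:step}
 D(p_R)+e_i\quad\text{and}\quad D(p_R)-e_i,
\end{equation}
where $e_i$ is the $i$th coordinate vector.
If $i<k$, then $R$ contains exactly two points of $Y_i$. Either can play
the role of $y$, and both choices give the same
vectors~\eqref{eq:step}. So $R$ contributes zero or two switches.
If $i=k$, then $R$ is a $k$-transversal, and every $k$-transversal comes
from exactly one pair $(T,y)$. Since $D_k(p_R)$ is even, exactly one of
the vectors~\eqref{eq:step} is good if and only if $D(p_R)=0$. The total
number of switches is therefore congruent to $N_k$.
\end{proof}

\subsection{Common bisectors with few units}\label{sec:main}

\begin{theorem}[Musin's ReLU bisector]\label{thm:main}
Let $k\ge1$ and $H\ge0$ be integers.
\begin{enumerate}[label=\textup{(\alph*)}]
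\item Let $X_1,\ldots,X_k\subset\R^d$ be pairwise disjoint finite sets
of positive even sizes $n_1,\ldots,n_k$. Some one-hidden-layer ReLU
function of width at most $k$ strictly bisects all of them. If
$2^H\mid n_i$ for every $i$, there is a complete strictly balanced tree
of depth $H$ with cuts of this kind, all of which are functions of one
projection $u^{\mathsf T}x$.
\item Let $\mu_1,\ldots,\mu_k$ be finite Borel measures of positive mass
on $\R^d$ whose images under $x\mapsto u^{\mathsf T}x$ have no atoms.
Some one-hidden-layer ReLU function of width at most $k$ bisects all of
them. There is a complete balanced tree of depth $H$ with cuts of this
kind, all of which are functions of $u^{\mathsf T}x$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we find a nonempty set $S\subset\R$ with $|S|\le k$ such
that $p_S$ bisects the projected data, strictly in case~(a). By
Lemma~\ref{lem:zigzag}, $g(x)=q_S(u^{\mathsf T}x)$ is then the required
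cut.

(a) Choose $u$ orthogonal to none of the finitely many differences of
distinct sample points. The projected points are then distinct. Set
aside one point $z_i$ of the $i$th projected class and call the rest
$Y_i$. Lemma~\ref{lem:odd} gives a fair transversal
$R=\{r_1,\ldots,r_k\}$ with $r_i\in Y_i$. Form $S$ by moving each root
$r_i$ to the left or right, by less than half the least distance between
projected points. The signs at projected points outside $R$ do not
change. The point $r_i$ receives a nonzero sign, which depends only on
the direction in which its own root was moved and reverses with that
direction. Choose it opposite to the sign at $z_i$. Since
$Y_i\setminus\{r_i\}$ is already divided equally, $p_S$ strictly bisects
every projected class.

(b) Let $\nu_i$ be the image of $\mu_i$, normalized to mass one. Its
distribution function is continuous, so for odd $n$ we can partition
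$\R$ into $n$ intervals of $\nu_i$-mass $1/n$. Form $Y_i$ by taking one
point from each interval. The intervals are infinite sets, so the $Y_i$
can be chosen disjoint. Let $R_n$ be a fair $k$-transversal. For each
$i$, the function $\sgn p_{R_n}$ is constant on all of the $n$ intervals
except those containing a root, of which there are at most $k$. Hence
\begin{equation}\label{eq:error}
 \left|\int\sgn p_{R_n}\,d\nu_i\right|
 =\left|\int\sgn p_{R_n}\,d\nu_i
        -\frac1n\sum_{y\in Y_i}\sgn p_{R_n}(y)\right|
 \le\frac{2k}{n}.
\end{equation}
Along a subsequence the $k$ ordered roots converge to
$\rho_1,\ldots,\rho_k\in[-\infty,+\infty]$. Off a finite set,
$\sgn p_{R_n}(t)$ then converges to $\prod_j\sgn(t-\rho_j)$. Infinite
roots give constant factors, and equal finite roots cancel in pairs.
The limit is thus $\pm\sgn p_S(t)$, with a fixed sign, for a set $S$ of
at most $k$ real numbers. Finite sets are $\nu_i$-null, so bounded
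convergence and~\eqref{eq:error} give $\int\sgn p_S\,d\nu_i=0$. Thus
$p_S$ bisects every $\nu_i$. The set $S$ is nonempty because
$p_\varnothing=1$.

For the trees, repeat the construction in both children with the same
$u$. In~(a), a node at depth $h<H$ receives $n_i/2^h$ points of class
$i$. This number is positive and even, and the projections remain
distinct. In~(b), the restricted measures have positive mass and their
images still have no atoms.
\end{proof}

\subsection{Other families of features}\label{sec:features}

The count used only the end values~\eqref{eq:ends} and the
steps~\eqref{eq:step}. These are available for any features in general
position. We thus obtain the other finite existence theorem
of~\cite[Theorem~2.3]{Musin}, again without the ham-sandwich theorem.

\begin{theorem}[Musin's feature-space bisector]\label{thm:features}
Let $\phi_1,\ldots,\phi_M$ be real functions on $\R^d$, and put
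$\mathcal P=\Span\{1,\phi_1,\ldots,\phi_M\}$. Consider a sample with
$k\le M$ classes of positive even sizes $n_i$, in which any $M+1$ or
fewer observations have linearly independent vectors
$(1,\phi_1(x),\ldots,\phi_M(x))$. Some member of $\mathcal P$ strictly
bisects all the classes. If $2^H\mid n_i$ for every $i$, there is a
complete strictly balanced tree of depth $H$ with cuts in $\mathcal P$.
\end{theorem}

\begin{proof}
By independence, the observations are distinct and a member of
$\mathcal P$ can take prescribed values at any $k+1$ or fewer of them.
Choose $\psi_0,\ldots,\psi_k\in\mathcal P$ such that
\[
 \det\bigl(\psi_a(x_b)\bigr)_{a,b=0}^{j}\ne0
 \qquad\text{for all $0\le j\le k$ and distinct observations
 $x_0,\ldots,x_j$.}
\]
This is possible because each of these finitely many determinants is a
polynomial in the coefficients of the $\psi_a$, and by interpolation
none is the zero polynomial. For a set $R$ of $j\le k$ observations, let
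$p_R$ now denote the unique member of
$\psi_j+\Span\{\psi_0,\ldots,\psi_{j-1}\}$ vanishing on $R$. The
determinants of order $j$ give existence and uniqueness. Those of order
$j+1$ show that $p_R$ vanishes at no other observation.

Set aside a point $z_i$ of class $i$, call the rest $Y_i$, and define
$Y$, $D$ and fairness as before. For a $(k-1)$-transversal $T$ put
\[
 F_s=p_{T\cup\{z_k\}}-s\,p_T .
\]
This function vanishes on $T$, and its imbalances for large negative and
large positive $s$ are~\eqref{eq:ends}. At each $y\in Y\setminus T$ its
value is a nonconstant affine function of $s$, and so changes sign once.
At that moment $F_s=p_{T\cup\{y\}}$ by uniqueness. No other sign changes
at the same moment, and~\eqref{eq:step} holds. The count in
Lemma~\ref{lem:odd} therefore gives a fair transversal
$R=\{r_1,\ldots,r_k\}$ with $r_i\in Y_i$.

Take $f\in\mathcal P$ with $f(r_i)=-\sgn p_R(z_i)$ for all $i$. For
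small $\varepsilon>0$, the function $p_R+\varepsilon f$ strictly bisects
every class. The independence hypothesis passes to subsamples, which
gives the tree.
\end{proof}

\section{Width and future work}\label{sec:further}

\subsection{How many units are needed}\label{sec:width}

A one-hidden-layer ReLU function of width $w$ on the line has at most
$w+1$ affine pieces. If it has strictly alternating signs at $m+1$
successive points, it alternately rises and falls over the $m$ intervals
between them, which requires $m$ pieces. So it has at most $w+1$ sign
changes.

It follows that Theorem~\ref{thm:main} contains the necklace theorem.
Given a necklace with $k$ colours, each occurring an even number of
times, place two copies side by side and give the second copy new
colours. A strict bisector of width $2k$ has at most $2k+1$ sign
changes, so it halves one of the copies with at most $k$ cuts.

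The same bound leaves room to save one unit, and this can be done.

\begin{proposition}[Optimal width]
For $k\ge4$, Theorem~\ref{thm:main} holds with width at most $k-1$.
It fails with width at most $k-2$.
\end{proposition}

\begin{proof}
A strict bisector of the classes $X_i=\{2i-1,2i\}\subset\R$ has at least
$k$ sign changes, so its width is at least $k-1$.

For the upper bound take the set $S$ from the proof of
Theorem~\ref{thm:main}. If $|S|<k$, use Lemma~\ref{lem:zigzag}.
Otherwise write $S=\{r_1<\cdots<r_k\}$, and put $\lambda_1=2$ and
$\lambda_j=(-1)^{j-1}$ for $j\ge2$. The slopes alternate in sign, so the
lines $\lambda_j(t-r_j)$ and $\lambda_{j+1}(t-r_{j+1})$ meet at some
$s_j\in(r_j,r_{j+1})$. Following these lines in order gives
\[
 q(t)=2(t-r_1)+\sum_{j=1}^{k-1}(\lambda_{j+1}-\lambda_j)\relu(t-s_j),
\]
which has the signs of $(-1)^{k-1}p_S$. Since $\lambda_4-\lambda_3=-2$,
the identity
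\[
 2t-2\relu(t-s_3)=2s_3-2\relu(s_3-t)
\]
absorbs the linear term into the third unit. Thus $q$ has width $k-1$.
\end{proof}

\subsection{A question for further work}

Lemma~\ref{lem:odd} reduces the construction of a strict cut to testing
$\prod_i(n_i-1)$ transversals, using only the order of the projected
points. This is slow when $k$ is large. A fast method for all inputs is
not expected, since necklace splitting for two thieves is
PPA-complete~\cite{FRG}. A classifier, however, is free to choose its
projection. It would be useful to know for which data this freedom makes
a fair transversal easy to find.

\begingroup\small
\begin{thebibliography}{99}
\bibitem{AW} N.~Alon and D.~B. West, The Borsuk--Ulam theorem and
bisection of necklaces, \emph{Proc. Amer. Math. Soc.} 98 (1986),
623--628.

\bibitem{Fan} K.~Fan, A generalization of Tucker's combinatorial lemma
with topological applications, \emph{Ann. of Math.} 56 (1952), 431--437.

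\bibitem{FRG} A.~Filos-Ratsikas and P.~W. Goldberg, The complexity of
splitting necklaces and bisecting ham sandwiches, arXiv:1805.12559.

\bibitem{GW} C.~H. Goldberg and D.~B. West, Bisection of circle
colorings, \emph{SIAM J. Algebraic Discrete Methods} 6 (1985), 93--106.

\bibitem{HR} C.~R. Hobby and J.~R. Rice, A moment problem in $L_1$
approximation, \emph{Proc. Amer. Math. Soc.} 16 (1965), 665--670.

\bibitem{HK} A.~Hubard and R.~Karasev, Bisecting measures with
hyperplane arrangements, arXiv:1803.02842.

\bibitem{HS} A.~Hubard and P.~Sober\'on, Bisecting masses with families
of parallel hyperplanes, arXiv:2404.14320.

\bibitem{LMS} C.-Y. Lo, J.~Matou\v sek and W.~Steiger, Algorithms for
ham-sandwich cuts, \emph{Discrete Comput. Geom.} 11 (1994), 433--452.

\bibitem{Mat} J.~Matou\v sek, \emph{Using the Borsuk--Ulam Theorem},
Springer, 2003.

\bibitem{Meunier} F.~Meunier, Discrete splittings of the necklace,
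\emph{Math. Oper. Res.} 33 (2008), 678--688.

\bibitem{Musin} O.~R. Musin, Balanced cut trees for classification with
local neural networks, arXiv:2611.39119, November 2026. Theorem numbers
refer to this version. A later version is entitled \emph{Class-balanced
cuts as a regularizer for trees with local neural networks}.

\bibitem{Pal} D.~P\'alv\"olgyi, Combinatorial necklace splitting,
\emph{Electron. J. Combin.} 16 (2009), R79.

\bibitem{Pinkus} A.~Pinkus, A simple proof of the Hobby--Rice theorem,
\emph{Proc. Amer. Math. Soc.} 60 (1976), 82--84.

\bibitem{Schnider} P.~Schnider, The complexity of sharing a pizza,
arXiv:2109.06752.
\end{thebibliography}
\endgroup
\end{document}
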